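# On the Optimal Convergence Rate of Continuous-depth Graph Neural Networks on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For Graph Neural Differential Equations (GNDEs) on unweighted graphs generated from a $\{0,1\}$-valued graphon, the known convergence rate is $n^{-(1-b/2)+o(1)}$, where $b$ is the box-counting dimension of the boundary of the graphon's support. Independent sampling of the nodes cannot beat $n^{-1/2}$. We show that for analytic activations, such as tanh, softplus and GELU, neither barrier is intrinsic. For *every* graphon and all bounded input features, we construct one sequence of simple graphs on which the trajectories and losses of all such GNDEs converge at rate $n^{-1+o(1)}$. The rate is uniform over graphons, network widths and norm-bounded time-varying filters, and the exponent $1$ is optimal. The proof has two ingredients. The first is that all the states these networks can reach on a graphon lie within $m^{-c\log^*m}$ of one $m$-dimensional space, and the iterated logarithm is sharp. The second is a quadrature theorem, by which an undirected unweighted graph reproduces the action of a graphon on a given function space.

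## 1 Introduction

The weights of a Graph Neural Network (GNN) do not depend on the number of nodes, so it can be trained on a small graph and used on a large one. Graphon theory justifies this practice by comparing both graphs with a common limit (Ruiz et al., 2020; Keriven et al., 2020; Maskey et al., 2023). Yan, Kulick and Tang (2025) carried the comparison over to GNDEs (Poli et al., 2019), in which a GNN with time-varying filters is the velocity field of an ODE.

The rate of convergence decides how large the training graph must be. For weighted graphs and Lipschitz data, Yan, Kulick and Tang obtain $1/n$. For unweighted graphs they obtain $n^{-(1-b/2)+o(1)}$, as Medvedev (2014) did for the nonlinear heat equation. For the Sierpiński carpet, this bound asks for about $\varepsilon^{-19}$ nodes to reach accuracy $\varepsilon$. They conclude that irregular graphons make transfer harder. They also note that $b$ depends on the chosen representative of the graphon, and that their experiments converge faster than predicted.

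> **Question (Optimal size transfer).** How well can an unweighted graph with $n$ nodes stand in for a graphon, for all GNDEs at once? Does the answer deteriorate when the graphon is irregular?

The words "for all GNDEs at once" matter, because training selects the filters after the graph has been fixed. Time-varying filters range over an infinite-dimensional set.

**Overview of the results.** We determine the optimal exponent for analytic activations.

- **Dimension of the reachable set.** On any graphon, all features of all GNDEs of bounded complexity lie within $\varepsilon$ of a space of dimension $\varepsilon^{-o(1)}$ (Theorem 1).
- **Quadrature by unweighted graphs.** The action of any graphon on $m$ bounded functions is reproduced by a simple $n$-node graph with error $\mathrm{poly}(m,\log n)/n$ (Theorem 2).
- **Convergence rates.** Our main result, Theorem 3, gives the rate $n^{-1+o(1)}$ for trajectories and losses, with no regularity assumption on the graphon or the features.
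- **Optimality.** No $n$-node model beats $1/n$ in the worst case. The dependence on $b$ is real for the earlier construction, so it cannot be removed by a better analysis of the same graphs (Proposition 4).

### 1.1 Novelty and positioning to related work

The box-counting estimate was extended to $L^p$ moduli of continuity by Kaliuzhnyi-Verbovetskyi and Medvedev (2022), and to self-similar domains by Medvedev (2026). These rates become arbitrarily slow as the kernel becomes rough. Yan, Wang and Tang (2026) study GNDEs on sparse random graphs. Levie (2023) treats finite-depth networks on arbitrary graphons, with logarithmic rates. With independently drawn nodes, even the mean of an input feature fluctuates at order $n^{-1/2}$. Graph condensation (Jin et al., 2022) seeks small synthetic training graphs numerically, and Theorem 3 identifies the best worst-case exponent for such graphs in our setting.

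| Unweighted graphs | Graphons | Error |
|---|---|---|
| Cell rule (Yan, Kulick and Tang, 2025) | binary, boundary dimension $b$ | $n^{-(1-b/2)+o(1)}$ for trajectories; can be $\Omega(n^{-(2-b)})$ for losses |
| Independent nodes | any | in general $\Omega(n^{-1/2})$ |
| Theorem 3 | any | $n^{-1+o(1)}$ |

*Table 1: Convergence rates on unweighted graphs.*

Theorem 1 is closest to the work of Cohen and DeVore (2016), who show that holomorphic maps preserve polynomial decay of Kolmogorov widths, with a loss of about one in the exponent. Our use of summable Taylor expansions comes from that line of work (Cohen, DeVore and Schwab, 2011). The new step is a bootstrap in which the exponent increases in each round. Low-dimensional reductions of network dynamics are usually derived from fast decay of the singular values of the network (Thibeault et al., 2024). We assume no such decay.

The proof of Theorem 2 combines three known ideas: repeated halving by vector balancing, as in kernel thinning (Dwivedi and Mackey, 2024); calibration of sampling weights (Deville and Särndal, 1992); and integer rounding (Beck and Fiala, 1981). The new difficulty is symmetry, since correcting one row of an adjacency matrix disturbs all the others.

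## 2 Notation and Preliminary Concepts

Let $I=[0,1]$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*x$ be the largest $k$ with $\mathrm{tow}(k)\le x$.

**Function spaces.** Functions on $I$ are Borel and defined everywhere, and $\|f\|_\infty=\sup_u|f(u)|$. The Kolmogorov width of a set $\mathcal F$ of bounded functions is
$$d_m(\mathcal F)=\inf_{\dim V\le m}\ \sup_{f\in\mathcal F}\ \inf_{v\in V}\|f-v\|_\infty .$$
We write $P_E$ for the orthogonal projection onto $E\subset L^2(I)$. For a compact operator $A$ with singular values $s_1\ge s_2\ge\cdots$, we put $\mathfrak s_p(A)=\sum_is_i^p$. Hilbert spaces are real and separable.

**Graphons and features.** A graphon is a symmetric Borel function $W:I^2\to[0,1]$. We write $W_u=W(u,\cdot)$ and $T_Wf(u)=\langle W_u,f\rangle$. The input features, which may include labels, are a Borel map $Z:I\to[-1,1]^F$. A finite graph of any size is the special case of step functions. For $\mathbf u=(u_1,\dots,u_n)\in I^n$ we write $f(\mathbf u)=(f(u_i))_{i\le n}$.

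### 2.1 Graph Neural Differential Equations

We use the spectral architecture of Yan, Kulick and Tang (2025), and also allow biases, a linear encoder and arbitrary finite widths. On a graphon, the state $X=(X_f)_f$ solves
$$\partial_tX=Y^{(L)},\qquad X_f(\cdot,0)=\sum_gh^{\rm in}_{fg}Z_g,\qquad t\in[0,T],$$
where $Y^{(0)}=X$ and
$$Y^{(\ell)}_f=\sigma_\ell\Big(\beta_f^{(\ell,t)}+\sum_g\sum_{k=0}^{K-1}h_{fgk}^{(\ell,t)}\,T_W^kY_g^{(\ell-1)}\Big).\tag{1}$$
The loss at time $t$ is $\mathcal L(t)=\int_IQ(X(u,t),Z(u))\,du$.

On a graph with nodes $\mathbf u\in I^n$ and shift operator $S$, replace $T_W$ by $S$, $Z$ by $Z(\mathbf u)$, and the integral by the average over the nodes. We denote the resulting state and loss by $X^n$ and $\mathcal L_n$.

## 3 Main Results

For an integer $M\ge1$, a GNDE with its loss has *complexity at most $M$* if the following hold.

- **AS0.** $L,K,T\le M$. The filters and biases are continuous in $t$. For all $f,\ell,t$, we have $\sum_g|h^{\rm in}_{fg}|\le M$ and $|\beta_f^{(\ell,t)}|+\sum_{g,k}|h_{fgk}^{(\ell,t)}|\le M$.
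- **AS1.** Each $\sigma_\ell:\mathbb R\to\mathbb R$ extends holomorphically to $|\operatorname{Im}z|<1/M$, with $|\sigma_\ell'|\le M$ there and $|\sigma_\ell(0)|\le M$.
- **AS2.** The real function $Q$ depends on $Z$ and on at most $M$ channels of $X$. It extends holomorphically to $\|\operatorname{Im}z\|_\infty<1/M$, with $|Q(z)|\le M(1+\|z\|_\infty)^M$.

Neither the widths nor the modulus of continuity of the filters is restricted. AS1 covers tanh, sigmoid, softplus, SiLU, GELU, sine and the identity. AS2 covers squared error and cross-entropy. Solutions exist and are unique, since the velocity is Lipschitz in the supremum norm.

### 3.1 Dimension of the Reachable Set

Let $\mathcal F_M(W,Z)$ be the set of all functions
$$T_W^kY_g^{(\ell)}(\cdot,t)\quad(0\le k<K,\ 0\le\ell\le L)\qquad\text{and}\qquad Q(X(\cdot,t),Z(\cdot))$$
produced at any time by any GNDE of complexity at most $M$.

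**Theorem 1** (Reachable set, proof in Appendix A).

1. *There is $m_0=m_0(M,F)$ such that, for all $W$, $Z$ and $m\ge m_0$,*
$$d_m(\mathcal F_M(W,Z))\le m^{-(\log^*m)/20}.$$
2. *There is an absolute constant $C$ such that, for infinitely many $m$, some pair $(W,Z)$ with $F=16$ satisfies $d_m(\mathcal F_5(W,Z))\ge m^{-C\log^*m}$.*

**Discussion.** The widths decay faster than every power of $m$, although the eigenvalues of $T_W$ need only be square summable. The reason is that $\mathcal F_M$ is an analytic image of $T_W\mathcal F_M$. The Hilbert–Schmidt property improves a decay exponent by $1/2$, and the analytic map loses almost none of this gain. Each repetition costs an exponential in the constants, which accounts for $\log^*m$.

### 3.2 Quadrature by Unweighted Graphs

**Theorem 2** (Graph quadrature, proof in Appendix B). *Let $W$ be a graphon, $\psi_1,\dots,\psi_m:I\to[-1,1]$, $\eta\in(0,1]$ and $n\ge\max\{m,3\}$. Any $u_1,\dots,u_m\in I$ can be completed to $\mathbf u\in I^n$, with a simple graph on these nodes, so that the following holds. If $A$ is the adjacency matrix and $S=(1+\eta)A/n$, then for every $l$,*
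$$\Big|\frac1n\sum_i\psi_l(u_i)-\int_I\psi_l\Big|+\big\|S\psi_l(\mathbf u)-(T_W\psi_l)(\mathbf u)\big\|_*\le\frac{Cm^4\log^2n}{\eta^3n}.$$
*Here $C$ is absolute and $\|y\|_*=\frac1n\sum_i|y_i|+\max_{i\le m}|y_i|$.*

**Discussion.** The factor $1+\eta$ leaves room to raise edge weights where $W=1$. If $W\le1/(1+\eta)$, applying the theorem to $(1+\eta)W$ gives the usual shift operator $A/n$.

### 3.3 Convergence Rates

**Theorem 3** (Optimal rate for unweighted graphs, proof in Appendix C). *For every graphon $W$ and all input features $Z$ there are, for each $n\ge3$, nodes $\mathbf u\in I^n$, a simple graph $\mathcal G_n$ on them with adjacency matrix $A_n$, and a linear map $\Pi_n$ from $\mathbb R^n$ to functions on $I$, with the following property. Let $S_n=(1+1/\log n)A_n/n$. For every $M$, every GNDE of complexity at most $M$, every channel $f$ and every $t\in[0,T]$, the errors*
$$\frac1n\sum_{i=1}^n\big|X^n_{if}(t)-X_f(u_i,t)\big|,\qquad\big\|\Pi_nX_f^n(t)-X_f(\cdot,t)\big\|_\infty,\qquad\big|\mathcal L_n(t)-\mathcal L(t)\big|\tag{2}$$
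*are at most*
$$C(M,F)\,n^{-1+c/\log^*n},$$
*where $c$ is an absolute constant. Moreover, $\|\Pi_n\|_{\infty\to\infty}\le n^{o(1)}$. If $W$ is $\{0,1\}$-valued and the nodes are listed in increasing order, the induced graphons of $\mathcal G_n$ converge to $W$ in $L^2(I^2)$.*

*Now fix the architecture, the loss and $T$. Let the filters and biases be polynomials in $t$ of fixed degree, and let the $d$ coefficients, including those of the encoder, range over a bounded set. For this family the graphs can be chosen so that the errors (2) are $O((\log n)^{6d+11}/n)$, uniformly in $W$ and $Z$.*

**Discussion.** The graphs depend only on $(W,Z)$. Up to $n^{o(1)}$, every graphon attains on unweighted graphs the rate previously known for Lipschitz graphons on weighted graphs. Our conventions differ from those of Yan, Kulick and Tang in two ways. The shift operator carries a scalar factor tending to $1$, which can be absorbed into the filters. Also, $\Pi_n$ replaces piecewise constant interpolation. Part 2 below shows that the second change is necessary.

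**Proposition 4** (Lower bounds, proof in Appendix D). *Let $Z\equiv1$ and $\partial_tX=T_WX$.*

1. *For each $n$ there are a binary graphon and two polynomial losses, of complexity bounded by an absolute constant, such that every vector in $\mathbb R^n$ has error at least $1/(18n)$ for one of these losses at time $1$.*
2. *For each $b\in(1,2)$ there are $c_b>0$ and a binary graphon of boundary dimension $b$ with the following properties for large $n$. Every function that is constant on the $n$ equal subintervals of $I$ has $L^2$ distance at least $c_bn^{-(1-b/2)}$ from $X(\cdot,1)$. On the graphs given by the cell rule, which joins two subintervals when their product meets the support of $W$, the loss $Q(x)=x$ has error at least $c_bn^{-(2-b)}$.*

**Discussion.** AS1 cannot be weakened to Lipschitz continuity. Let $Z$ be uniformly distributed on the unit sphere of $\mathbb R^F$. ReLU networks compute $|\langle\theta,Z\rangle|$ for all unit vectors $\theta$, and matching these means with $n$ nodes amounts to approximating a ball by a sum of $n$ segments. By Bourgain, Lindenstrauss and Milman (1989), the Hausdorff error of such an approximation is at least $c_Fn^{-(F+2)/(2F-2)}$. For $F\ge5$ this is polynomially larger than $1/n$.

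## 4 Implications and Future Work

**Zero-shot transfer.** Take any family of GNDEs of complexity at most $M$, and any objective that averages $\mathcal L(t)$ over time. Since (2) is uniform, parameters that are $\delta$-optimal on $\mathcal G_n$ are $(\delta+n^{-1+o(1)})$-optimal on $W$. In particular, every finite graph, however large, can be replaced in training by a simple graph with $\varepsilon^{-1-o(1)}$ nodes, at a cost of $\varepsilon$ in the objective.

**Computational cost.** One application of the shift operator then costs $\varepsilon^{-2-o(1)}$ operations, against about $\varepsilon^{-4/(2-b)}$ from the box-counting bound. Theorem 3 is, however, an existence result. Its graphs are built from full knowledge of $(W,Z)$ and are not induced subgraphs. For unrestricted time dependence its constants are of tower type, so that bound is purely asymptotic. The bound for polynomial filters avoids the tower.

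**Future directions.** We do not know whether the factor $n^{c/\log^*n}$ can be made polylogarithmic for all filters. By Theorem 1(2), a better bound on the widths alone cannot achieve this. We also do not know whether the factor $1+1/\log n$ is needed, or how efficiently the graphs can be computed.

## A Proof of Theorem 1

Constants in this section depend only on $M$ and $F$ unless indicated otherwise. Write $\mathcal F=\mathcal F_M(W,Z)$ and
$$\mathcal I=\{Z_1,\dots,Z_F\}\cup T_W\mathcal F.$$
Every term $T_W^kY_g^{(\ell-1)}$ with $k\ge1$ in (1) belongs to $\mathcal I$. The velocity grows at most linearly, so Grönwall's inequality gives a constant $R$ with $\|f\|_\infty\le R$ for all $f\in\mathcal F$.

**Lemma 5** (Compactness). *For every $\gamma>0$ there is $E\subset L^2(I)$ with $\dim E\le C(\gamma)$ and $\|f-P_Ef\|_2\le\gamma$ for all $f\in\mathcal F$.*

*Proof.* Fix $\delta>0$. Let $E_0$ be spanned by the eigenfunctions of $T_W$ whose eigenvalues exceed $\delta$ in modulus, so that $\dim E_0\le\delta^{-2}$. Partition $I$ into $C(\delta)$ cells on which $(Z(u),P_{E_0}W_u)$ varies by at most $\delta$. Define the seminorm $\operatorname{osc}(f)=(\mathbb E|f(u)-f(u')|^2)^{1/2}$, where $u$ is uniform on $I$ and $u'$ is uniform on the cell of $u$.

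For $f\in\mathcal F$ we have $T_Wf(u)=\langle P_{E_0}W_u,f\rangle+T_W(f-P_{E_0}f)(u)$, and the last term has $L^2$ norm at most $\delta R$. Hence $\operatorname{osc}\le C\delta$ on $\mathcal I$.

Let $e(t)=\max_g\operatorname{osc}X_g(\cdot,t)$. By (1) and the Lipschitz bounds, every layer and the loss integrand have oscillation at most $C(e(t)+\delta)$. Thus $e(t)\le C\delta+C\int_0^te$, and $\operatorname{osc}\le C\delta$ on $\mathcal F$. Let $E$ consist of the functions that are constant on each cell. Then $\|f-P_Ef\|_2\le\operatorname{osc}(f)$, and we choose $\delta$ small. ∎

Next let $u_0\in U\subset I$, and let $\phi$ map $U$ to a Hilbert space $H$, with $\phi(u_0)=0$ and $\|\phi\|\le1/2$. For a function $f$ on $U$, let $[f]$ be the infimum of $\sum_{k\ge1}\|a_k\|$ over all expansions
$$f(u)=f(u_0)+\sum_{k\ge1}\langle a_k,\phi(u)^{\otimes k}\rangle\qquad(u\in U).$$
Here $a_k$ lies in the Hilbert tensor power $H^{\otimes k}$.

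**Lemma 6** (Local expansions). *There is a constant $\delta_0>0$ such that, if $[g]\le\delta_0$ for all $g\in\mathcal I$, then $[f]\le1$ for all $f\in\mathcal F$.*

*Proof.* The functional $[\cdot]$ is a seminorm, and $|f-f(u_0)|\le[f]$. If $f$ and $g$ vanish at $u_0$, then $[fg]\le[f][g]$, because $\|a\otimes b\|=\|a\|\|b\|$. The seminorm is also lower semicontinuous under pointwise convergence: pass to weak limits of the coefficients, and use $\|\phi\|\le1/2$ to control the tails.

Cauchy's estimate gives $|\sigma_\ell^{(j)}(x)|/j!\le M^j$ for real $x$ and $j\ge1$. Expanding $\sigma_\ell$ at $f(u_0)$, we obtain
$$[\sigma_\ell(f)]\le2M[f]\qquad\text{whenever }[f]\le1/(2M).\tag{3}$$

Fix a GNDE, and regard the terms with $k\ge1$ in (1) as given functions of $(u,t)$. For each $u$, the path $X(u,\cdot)$ then solves a finite-dimensional Lipschitz ODE. Put $C_1=(2M^2)^M$. If all channels of a state have seminorm at most $e$, then by (3) all layers of this ODE have seminorm at most $C_1(e+\delta_0)$, provided that this number is at most $1$.

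Initially $e\le M\delta_0$. An Euler step of length $\Delta$ multiplies $e+\delta_0$ by at most $1+C_1\Delta$. If $C_1(M+1)\exp(C_1M)\,\delta_0\le1$, all Euler iterates therefore have seminorm at most $C\delta_0$. They converge pointwise to $X$. So $X$ and all its layers have seminorm at most $C\delta_0$.

Finally, by AS2, the Taylor coefficients of $Q$ of order $j$ at $(X(u_0,t),Z(u_0))$ have absolute sum at most $C^{j+1}$. For small $\delta_0$, the loss integrand thus has seminorm at most $C\delta_0$ as well. The remaining elements of $\mathcal F$ lie in $\mathcal I$. ∎

A *factorization* of $\mathcal F$ consists of a bounded operator $\Gamma:H'\to H$ and a Borel map $\omega$ from $I$ to the unit ball of $H$, such that each $f\in\mathcal F$ satisfies
$$f(u)=\langle\Gamma\xi_f,\omega(u)\rangle\quad\text{for all }u\in I,\qquad\text{with }\|\xi_f\|\le1.$$
For compact $\Gamma$, truncating the singular value decomposition gives
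$$d_m(\mathcal F)\le s_{m+1}(\Gamma).\tag{4}$$

**Lemma 7** (Factorization). *There are constants $\gamma\in(0,1]$ and $C$ with the following property. Let $E\subset L^2(I)$ and $d=F+\dim E$. Let $D:H_0\to L^2(I)$ be an operator such that every $f\in\mathcal F$ equals $P_Ef+D\xi$ for some $\xi$ with $\|\xi\|\le1$.*

*(a) If $\|D\|\le\gamma$, there is a factorization with $\|\Gamma\|^2\le e^{Cd}$.*

*(b) If $0<p\le4$ and $\mathfrak s_p(D)\le\gamma^p/4$, there is a factorization with $\mathfrak s_p(\Gamma)\le e^{Cd^2/p}$.*

*Proof.* Take $\gamma=\min\{1,\delta_0/(4R+4)\}$. Put $\rho=\gamma$ in case (a), and $\rho=\gamma(4d)^{-1/p}$ in case (b). Define
$$G=\gamma^{-1}(\rho\,\mathrm{Id}\oplus D):\ \mathbb R^d\oplus H_0\to\mathbb R^d\oplus L^2(I).$$
Then $\|G\|\le1$, and in case (b) also $\mathfrak s_p(G)\le1/2$.

The vector $y(u)=(Z(u),P_EW_u)\in\mathbb R^d$ has norm at most $\sqrt{F+1}$. So $I$ splits into $\nu\le(C/\rho)^d$ Borel cells on which $y$ varies by at most $\rho$. On a cell $U$ with base point $u_0$, set
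$$w(u)=\frac14\Big(\frac{y(u)-y(u_0)}\rho,\ W_u-W_{u_0}\Big),\qquad\phi(u)=G^*w(u).$$
Both have norm at most $1/2$. For $f=P_Ef+D\xi\in\mathcal F$,
$$T_Wf(u)-T_Wf(u_0)=4\gamma\big\langle(0,P_Ef,\xi),\phi(u)\big\rangle .$$
Hence $[T_Wf]\le4\gamma(R+1)\le\delta_0$. Similarly, $[Z_i]\le4\gamma\le\delta_0$. By Lemma 6, every $f\in\mathcal F$ has on $U$ an expansion
$$f(u)=\sum_{k\ge0}\big\langle G^{\otimes k}a_k,w(u)^{\otimes k}\big\rangle,\qquad\sum_{k\ge0}\|a_k\|\le R+2.$$
We therefore obtain a factorization from
$$\Gamma=2(R+2)\sqrt\nu\ \bigoplus_{\text{cells}}\ \bigoplus_{k\ge0}G^{\otimes k},$$
with $\omega(u)=\frac12(w(u)^{\otimes k})_{k\ge0}$ placed in the summand that belongs to the cell of $u$.

We have $\|\Gamma\|^2\le C\nu$, which proves (a). In case (b), $\mathfrak s_p(G^{\otimes k})=\mathfrak s_p(G)^k\le2^{-k}$, so $\mathfrak s_p(\Gamma)\le C\nu^3$. Since $\log\nu\le Cd^2/p$, this proves (b). ∎

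**Proof of Theorem 1(1).** Let $N_j=\mathrm{tow}(2j+c_0)$, where $c_0$ is a large integer constant. We claim that there are factorizations with $\|\Gamma_0\|^2\le N_0$ and $\mathfrak s_{4/j}(\Gamma_j)\le N_j$ for all $j\ge1$. For $j=0$, apply Lemma 5 and then Lemma 7(a) with $D=\gamma\,\mathrm{Id}$.

Suppose that $(\Gamma_j,\omega)$ is given. The operator $J\xi=\langle\xi,\omega(\cdot)\rangle$ into $L^2(I)$ has Hilbert–Schmidt norm at most $1$. The set $\mathcal F$ lies in the image of the unit ball under $A=J\Gamma_j$. Hölder's inequality for singular values, which holds for all positive exponents, gives
$$\mathfrak s_q(A)\le N_j,\qquad q=\frac4{j+2}.$$
Put $p=4/(j+1)$, so that $p-q=q/(j+1)$. Define $\tau$ by $\tau^q=(\gamma^4/(4N_j))^{j+1}$. Let $E$ be spanned by the left singular vectors of $A$ whose singular values exceed $\tau$, and let $D=(\mathrm{Id}-P_E)A$. Then
$$\mathfrak s_p(D)\le N_j\tau^{p-q}\le\gamma^p/4,\qquad\dim E\le N_j\tau^{-q}\le(CN_j)^{j+2}.$$
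Lemma 7(b) yields $\Gamma_{j+1}$ with
$$\mathfrak s_p(\Gamma_{j+1})\le\exp\big((C'N_j)^{2j+4}\big)\le2^{2^{N_j}}=N_{j+1}.$$
The second inequality holds for all $j$ once $c_0$ is large. This proves the claim.

By (4), $d_m(\mathcal F)\le(N_j/m)^{j/4}$ for all $j\ge1$. Take $j=\lfloor(\log^*m-c_0-2)/2\rfloor$. For large $m$ we have $N_j\le\sqrt m$, and so $d_m(\mathcal F)\le m^{-j/8}\le m^{-(\log^*m)/20}$. ∎

**Proof of Theorem 1(2).** Define $k_0=4$ and
$$l_j=\lfloor\sqrt{k_j}\rfloor,\qquad r_j=2^{l_j},\qquad k_{j+1}=r_j(k_j-l_j),\qquad n_j=2^{k_j}.$$
Thus $n_{j+1}=(n_j/r_j)^{r_j}$. Fix a large integer $J$, and split $I$ into equal intervals $I_0,\dots,I_J$. Give each its uniform probability measure.

*The graphon.* On $I_0$ take $16$ independent uniform signs $\chi_{0,a}$. Let $Z_a=\chi_{0,a}$ on $I_0$, and $Z_a=0$ elsewhere. On $I_{j+1}$ take $n_j$ independent uniform signs $y_a$, and split them into $r_j$ equal blocks. Let the functions $\chi_{j+1,a}$ be the $n_{j+1}$ products that use one sign from each block. They are orthonormal and have mean zero. For $u\in I_{j+1}$ and $v\in I_j$ set
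$$W(u,v)=W(v,u)=\frac12+\frac1{2n_j}\sum_ay_a(u)\chi_{j,a}(v),$$
and let $W=0$ elsewhere.

*The network.* Suppose that each $f_a$ equals $\varepsilon_j\chi_{j,a}$ on $I_j$ and vanishes on the later intervals. For $j=0$ this holds for $f_a=Z_a$, with $\varepsilon_0=1$. Then $T_Wf_a=\varepsilon_jy_a/(2n_j(J+1))$ on $I_{j+1}$, and $T_Wf_a$ vanishes beyond $I_{j+1}$. Choose one index $a_i$ from each block. The functions
$$\frac1J\prod_{i=1}^{r_j}\sin\big(T_Wf_{a_i}/r_j\big)\tag{5}$$
then have the same form at level $j+1$, with $\varepsilon_{j+1}\ge(\varepsilon_j/(8J^2n_j^2))^{r_j}$.

By the identity
$$\prod_{i=1}^r\sin\theta_i=2^{-r}\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\cos\Big(\sum_is_i\theta_i-\frac{r\pi}2\Big),$$
the product in (5) is computed by a sine layer, with biases in $[-\pi,\pi]$, followed by a linear layer. Both layers have filter sums equal to $1$.

Give each function (5) its own channel, started at zero. Multiply its output weights by a continuous bump that is supported in $[j/J,(j+1)/J]$, has integral $1/J$ and is bounded by $2$. During this interval the channels of level $j$ are constant. We obtain a GNDE of complexity at most $5$ whose state at time $1$ contains all the functions (5).

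*The width.* Put $\alpha_j=k_j^{-1}\log_2(1/\varepsilon_j)$. Then
$$\alpha_{j+1}\le\frac{\alpha_j+2+k_j^{-1}\log_2(8J^2)}{1-k_j^{-1/2}}.$$
Since $k_{j+1}\ge2k_j$, it follows that $\alpha_J\le CJ$. Also $k_{j+1}\ge2^{\sqrt{k_j}}$, so $k_{j+2}\ge2^{k_j}$ once $k_j\ge256$. Hence $m=n_J/2$ satisfies $\log^*m\ge J/2-C$.

Among $2m$ orthonormal functions, at least one has $L^2$ distance $1/\sqrt2$ or more from any given $m$-dimensional space. Restricting to $I_J$ gives $d_m\ge\varepsilon_J/\sqrt2\ge m^{-C\log^*m}$. ∎

## B Proof of Theorem 2

Constants in this section are absolute. We use two known results.

- **Vector balancing** (Bansal et al., 2019). For vectors $v_i$ of Euclidean norm at most $1$, there are random signs $\chi_i$ such that $\mathbb E\langle\theta,\sum_i\chi_iv_i\rangle^2\le C|\theta|^2$ for every $\theta$. After multiplying them by one independent uniform sign, we may assume that $\mathbb E\chi_i=0$.
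- **Rounding** (Beck and Fiala, 1981). If the columns of a real matrix $P$ have $\ell^1$ norm at most $t$, then for each $x\in[0,1]^k$ there is $y\in\{0,1\}^k$ with $\|P(y-x)\|_\infty\le2t$.

A *configuration* of size $N$ is a list $\Omega$ of $N$ points of $I$, together with a symmetric function $B:\Omega^2\to[0,\infty)$. Repeated points count as distinct elements. Let $\mu$ be the uniform measure on $\Omega$, and write $\mu_v[\cdot]$ for the average in the variable $v$. For $\psi=(\psi_1,\dots,\psi_m)^\top$ with $|\psi_l|\le1$, define
$$\mathrm{Err}(\Omega,B)=\sum_l\Big(\Big|\mu[\psi_l]-\int_I\psi_l\Big|+\mu_v\big|\mu_u[B(v,u)\psi_l(u)]-T_W\psi_l(v)\big|\Big).$$

**Lemma 8** (Sampling). *Let $\Phi$ map $\Omega$ to a Euclidean unit ball, and let $q=N/2^k$ be an integer. There is a random $q$-element subset of $\Omega$ whose uniform measure $\nu$ satisfies $\mathbb E\nu=\mu$ and, for all $h$ and $\theta$,*
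$$\mathbb E\big((\nu-\mu)[h]\big)^2\le\frac{C\mu[h^2]}q,\qquad\mathbb E\big\langle\theta,(\nu-\mu)[\Phi]\big\rangle^2\le\frac{C|\theta|^2}{q^2}.\tag{6}$$

*Proof.* Split $\Omega$ into pairs $(a_i,b_i)$. Balance the vectors $(e_i,\Phi(a_i)-\Phi(b_i))/\sqrt5$, where the $e_i$ are orthonormal. Keep $a_i$ if $\chi_i=1$, and $b_i$ otherwise. The uniform measure changes by $N^{-1}\sum_i\chi_i(\delta_{a_i}-\delta_{b_i})$. This has mean zero and satisfies (6) with $N$ in place of $q$. Repeat $k$ times. The measures form a martingale, so the variances add, and both sums are geometric. ∎

Assume now that $B\le2$. Put $\Lambda=m\log(1+2N)$, and for $U\subset\Omega$ define
$$\Sigma_v^U=\frac1N\Big(\mathrm{Id}+\sum_{u\in U}B(v,u)\psi(u)\psi(u)^\top\Big),\qquad\lambda_U(u)=\mu_v\big[B(v,u)\,\psi(u)^\top(\Sigma_v^U)^{-1}\psi(u)\big].$$

**Lemma 9** (Balanced classes). *There is a partition of $\Omega$ into $r\le1+\log_2N$ classes $U_k$ such that $\lambda_{U_k}(u)\le2\Lambda/\mu(U_k)$ for all $u\in U_k$.*

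*Proof.* The potential $\mu_v[\log\det(N\Sigma_v^U)]$ lies in $[0,\Lambda]$. By the determinant formula for rank-one updates, deleting $u$ from $U$ lowers it by at least $\lambda_U(u)/N$.

Start with $U=\Omega_0$, the set of points not yet assigned to a class. As long as some $u\in U$ has $\lambda_U(u)>2\Lambda/\mu(\Omega_0)$, delete it. Each deletion lowers the potential by more than $2\Lambda/|\Omega_0|$, so fewer than half of the points are deleted. The remaining points form a class with the required property. Repeat with the deleted points. ∎

**Lemma 10** (Symmetric halving). *Let $B\le2$, and let $g\ge2$ be a power of two with $2g\mid N$. There is a configuration $(\Omega',B')$ of size $N/2$ with $\max B'\le(1+6/g)\max B$ and*
$$\mathrm{Err}(\Omega',B')\le\mathrm{Err}(\Omega,B)+\frac{Cg^3m^2\log^2N}N.$$

*Proof. Step 1: normalized features.* For $u\in U_k$, let $\tilde\psi(u)\in(\mathbb R^m)^r$ equal $\psi(u)$ in block $k$ and zero elsewhere. Put
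$$\Sigma_v=\bigoplus_k\Sigma_v^{U_k}=\frac{\mathrm{Id}}N+\mu_u\big[B(v,u)\tilde\psi(u)\tilde\psi(u)^\top\big],\qquad z_v(u)=\Sigma_v^{-1/2}\tilde\psi(u).$$
Then
$$\mu_u\big[B(v,u)z_v(u)z_v(u)^\top\big]\preceq\mathrm{Id}.\tag{7}$$
For $v\in U_k$, define $\Phi(v)\in L^2(\mu;\mathbb R^{mr})$ by
$$\Phi(v)(u)=\Big(\frac{\mu(U_k)}{4\Lambda}\Big)^{1/2}B(u,v)\,z_u(v).$$
By Lemma 9, $\|\Phi(v)\|\le1$. The vectors $\Phi(v)$ from different classes take values in different blocks.

*Step 2: construction.* Put $q=N/(2g)$. Apply Lemma 8 to the map $(\Phi,\psi/\sqrt m)/\sqrt2$, and draw $g$ independent samples with measures $\nu^1,\dots,\nu^g$. Let $\Omega'$ be their disjoint union and $\mu'$ its uniform measure. Every outcome satisfies $\nu^a\le2g\mu$. Define
$$e_v^a=(\nu^a-\mu)_u\big[B(v,u)z_v(u)\big],\qquad x^a(v,u)=-\langle e_v^a,z_v(u)\rangle.$$
By (6) and (7),
$$\mathbb E|e_v^a|^2\le\frac{Cmr}q,\qquad\mu_u\big[B(v,u)x^a(v,u)^2\big]\le|e_v^a|^2.\tag{8}$$
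Let $\bar x^a$ be $x^a$ clipped to $[-1/g,1/g]$. Set $B'=0$ within each sample. For $v$ in sample $a$ and $u$ in sample $b\ne a$, set
$$B'(v,u)=\frac g{g-1}\,B(v,u)\big(1+\bar x^b(v,u)+\bar x^a(u,v)\big).$$
This is symmetric and nonnegative, and it satisfies the stated upper bound.

Fix $f=\psi_l$. For $v$ in sample $a$, the difference $\mu'[B'(v,\cdot)f]-\mu[B(v,\cdot)f]$ is the average over $b\neq a$ of
$$\Delta^{ab}(v)=\nu^b_u\big[B(v,u)\big(1+\bar x^b(v,u)+\bar x^a(u,v)\big)f(u)\big]-\mu[B(v,\cdot)f].$$
We show that
$$\mathbb E\,\nu_v^a|\Delta^{ab}(v)|\le Cg^2\Lambda r/q.\tag{9}$$

*Step 3: clipping.* We have $|x-\bar x|\le gx^2$. By $\nu^b\le2g\mu$, (8) and independence,
$$\mathbb E\,\nu^a_v\nu^b_u\big[B(v,u)x^b(v,u)^2\big]\le2g\,\mathbb E\,\nu_v^a|e_v^b|^2\le Cgmr/q.$$
The same bound holds for $x^a(u,v)$. Removing the clipping therefore costs at most $Cg^2mr/q$. Without clipping, $\Delta^{ab}=\Delta_1+\Delta_2+\Delta_3$, where
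$$\begin{aligned}\Delta_1(v)&=(\nu^b-\mu)[B(v,\cdot)f]+\nu^b[B(v,\cdot)x^b(v,\cdot)f],\\ \Delta_2(v)&=(\nu^b-\mu)_u[B(v,u)x^a(u,v)f(u)],\\ \Delta_3(v)&=\mu_u[B(v,u)x^a(u,v)f(u)].\end{aligned}$$

*Step 4: each row's correction cancels its sampling error.* Write $f=\langle c,\tilde\psi\rangle$ with $|c|=\sqrt r$. Then
$$(\nu^b-\mu)[B(v,\cdot)f]=\langle\Sigma_v^{1/2}c,e_v^b\rangle,\qquad\mu[B(v,\cdot)x^b(v,\cdot)f]=-\big\langle(\Sigma_v^{1/2}-N^{-1}\Sigma_v^{-1/2})c,\,e_v^b\big\rangle.$$
Consequently
$$\Delta_1(v)=N^{-1}\langle\Sigma_v^{-1/2}c,e_v^b\rangle-\big\langle e_v^b,(\nu^b-\mu)[B(v,\cdot)fz_v]\big\rangle.$$
Since $\|\Sigma_v^{-1/2}\|\le\sqrt N$, Cauchy–Schwarz and (6)–(8) give $\mathbb E|\Delta_1(v)|\le Cmr/q$ for every $v$. This term is independent of $\nu^a$.

*Step 5: the corrections made by the other rows.* Condition on $\nu^a$ and apply (6) to $\nu^b$. Then use $\nu^a\le2g\mu$ and (8). This gives
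$$\mathbb E\,\nu_v^a[\Delta_2(v)^2]\le\frac{Cg}q\,\mathbb E\,\mu_u|e_u^a|^2\le\frac{Cgmr}{q^2}.$$
For $v\in U_k$, the definition of $x^a$ and the block structure give
$$\Delta_3(v)=-\frac{4\Lambda}{\mu(U_k)}\big\langle f\,\Phi(v),(\nu^a-\mu)[\Phi]\big\rangle.$$
Here $f\,\Phi(v)$ is the function $u\mapsto f(u)\Phi(v)(u)$, which has norm at most $1$. The second bound in (6) yields $\mathbb E|\Delta_3(v)|\le C\Lambda/(\mu(U_k)q)$. Summing over the classes,
$$\mathbb E\,\nu_v^a|\Delta_3(v)|\le2g\,\mathbb E\,\mu_v|\Delta_3(v)|\le Cg\Lambda r/q.$$
This proves (9).

*Step 6: conclusion.* By (6), $\mathbb E|(\mu'-\mu)[\psi_l]|\le C\sqrt m/q$. Since $\mathbb E\mu'=\mu$, the expected $\mu'$-average of the old row errors equals their $\mu$-average. Summing over $l$ gives the claimed inequality in expectation, and so it holds for some outcome. ∎

**Proof of Theorem 2.** Add the $m^2$ functions $W(u_i,\cdot)\psi_l$, $i,l\le m$, to the list that defines $\mathrm{Err}$. Let $g_0$ be a power of two in $[144/\eta,288/\eta]$. If $n<2(m+g_0)$, the asserted bound is trivial for large $C$. Otherwise, let $n_0$ be the largest multiple of $g_0$ that is at most $n-m$. Then $n_0\ge n/2$.

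Take $2^{k_0}n_0$ independent uniform points, and let $B=W$ on them. The expected error tends to zero as $k_0\to\infty$, so we can start from a configuration with $\mathrm{Err}\le1/n$.

For $k=k_0-1,\dots,0$, pass from size $2^{k+1}n_0$ to size $2^kn_0$ by Lemma 10, with $g_k=g_02^{\lfloor k/6\rfloor}$. The weights stay below
$$\prod_k(1+6/g_k)\le e^{72/g_0}\le1+\eta.$$
The final error is at most
$$\frac1n+\frac{Cm^4g_0^3}n\sum_{k\ge0}2^{-k/2}(k+\log n)^2\le\frac{Cm^4\log^2n}{\eta^3n}.$$

Now add $u_1,\dots,u_m$, and fewer than $g_0$ arbitrary points, to reach $n$ nodes. Put $B=W$ on all pairs that contain a new point, and set the diagonal to zero. This changes every average by $O((m+g_0)/n)$. Each row $i\le m$ is accurate individually, because $W(u_i,\cdot)\psi_l$ is on the list.

Finally, round the numbers $B(u_i,u_j)/(1+\eta)\in[0,1]$, $i<j$, to $A_{ij}=A_{ji}\in\{0,1\}$. Each variable occurs in $2m$ of the sums $\sum_jA_{ij}\psi_l(u_j)$, $l\le m$, with coefficients of modulus at most $1$. By the rounding theorem, this can be done so that each sum changes by at most $4m$. ∎

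## C Proof of Theorem 3

*Step 1: from widths to graphs.* Consider a family of GNDEs whose features lie within $2/n$, in the supremum norm, of a space $V$ of dimension $m\le n/2$.

Choose $u_1,\dots,u_m$ at which the determinant of a basis of $V$ has at least half of its supremal modulus. By Cramer's rule, the basis with $\psi_l(u_i)=\delta_{li}$ satisfies $|\psi_l|\le2$. Put $\Pi_ny=\sum_{l\le m}y_l\psi_l$. Then $\|\Pi_n\|_{\infty\to\infty}\le2m$, and every feature $f$ satisfies
$$\|f-\Pi_nf(\mathbf u)\|_\infty\le2(1+2m)/n.\tag{10}$$

Apply Theorem 2 with $\eta=1/\log n$ to the functions $\psi_l/2$ and the points $u_1,\dots,u_m$. We may add up to $m$ further functions bounded by $1$, with arbitrary further points.

Fix a GNDE of complexity at most $M$ in the family. Its features are bounded by $C=C(M,F)$. By (10), each of them satisfies
$$\Big|\frac1n\sum_if(u_i)-\int_If\Big|+\|S_nf(\mathbf u)-(T_Wf)(\mathbf u)\|_*\le\varepsilon:=\frac{Cm^5\log^5n}n.\tag{11}$$

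*Step 2: stability.* The entries of $S_n$ lie in $[0,2/n]$, so $\|S_ny\|_*\le4\|y\|_*$. For a layer output $Y$ and $k<K$, induction and (11) give
$$\|S_n^ky-(T_W^kY)(\mathbf u)\|_*\le4^k\big(\|y-Y(\mathbf u)\|_*+\varepsilon\big).$$
The activations are $M$-Lipschitz in $\|\cdot\|_*$. Hence $e(t)=\max_f\|X_f^n(t)-X_f(\mathbf u,t)\|_*$ satisfies $e(t)\le C\int_0^t(e+\varepsilon)$, and so $e(t)\le C\varepsilon$.

This bounds the first error in (2). Together with (10), it bounds the second by $Cm\varepsilon$. The state $X^n$ is bounded by a constant, because $\|S_n\|_{\infty\to\infty}\le2$. Since $Q$ is Lipschitz on bounded sets, (11) bounds the third error by $C\varepsilon$. All three errors are therefore at most
$$Cm^6\log^5n/n.\tag{12}$$

*Step 3: all GNDEs at once.* Let $m=\lceil n^{40/\log^*n}\rceil$. For large $n$ we have $\log^3n\le m\le n/2$ and $\log^*m\ge\frac12\log^*n$. Let $M(n)$ be the largest $M\le n$ with $m_0(M,F)\le m$. It tends to infinity.

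Theorem 1 gives $d_m(\mathcal F_{M(n)})\le1/n$, so Step 1 applies to all GNDEs of complexity at most $M(n)$. For fixed $M$ and large $n$ these include the GNDEs of complexity at most $M$, and (12) gives the stated rate with $c=250$. Where the construction is undefined, take any graph and $\Pi_n=0$. The remaining values of $n$ are bounded in terms of $M$ and $F$, and are absorbed into $C(M,F)$.

*Step 4: convergence of the graphs.* Let $J$ and $J'$ range over $\lceil\log n\rceil$ equal subintervals of $I$. Take $1_J$ and $1_JT_W1_{J'}$ as the further functions in Step 1. Then
$$\frac{\#\{i:u_i\in J\}}n=|J|+O(n^{-1/2}),\qquad\frac{1+\eta}{n^2}\sum_{u_i\in J,\ u_j\in J'}(A_n)_{ij}=\int_{J\times J'}W+O(n^{-1/2}).$$
After the nodes are sorted, the integrals of the induced graphons $W_n$ over all rectangles converge to those of $W$. So $W_n\to W$ weakly. If $W$ is binary, then
$$\|W_n-W\|_2^2=\int W+\int W_n(1-2W)\to0.$$

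*Step 5: polynomial filters.* Let $\theta\in\mathbb R^d$ be the vector of coefficients. Rescale $[0,t]$ to $[0,1]$, so that $(\theta,t)$ is a parameter of the ODE ranging over a bounded box.

Perturb this parameter by a complex vector of size at most $\rho$. By Grönwall's inequality, the state and all arguments of the activations change by at most $C\rho$, as long as those arguments stay in the strip of AS1. For small $\rho$, independent of $W$ and $Z$, they never leave it. So each of the finitely many features is a bounded holomorphic function of $(\theta,t)$ on a fixed neighborhood of the box, with values in the bounded functions on $I$.

Cover the box by finitely many small polydiscs with real centers, and truncate the Taylor series at degree $O(\log n)$. The coefficients span a space of dimension $O(\log^{d+1}n)$ that approximates all features within $2/n$. Now apply (12). ∎

## D Proof of Proposition 4

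For $W=1_{E\times E}$, the solution is $X(\cdot,1)=1+(e^{|E|}-1)1_E$.

*Part 1.* Take $E=[0,p]$ with $p=(\lfloor n/2\rfloor+\frac12)/n\in[\frac12,\frac34]$. In the variable $y=(x-1)/(e^p-1)$, consider
$$Q_1=y^2(1-y)^2,\qquad Q_2=3y^2-2y^3.$$
On the graphon these losses equal $0$ and $p$. For all real $y$ we have $|Q_2-1_{y>1/2}|\le8Q_1$. Suppose that a vector in $\mathbb R^n$ matches both losses within $\varepsilon$, and that $k$ of its entries have $y>1/2$. Then $1/(2n)\le|p-k/n|\le9\varepsilon$.

*Part 2.* Put $\gamma=(2-b)/(b-1)$, $a_k=k^{-\gamma}$ and $E=\bigcup_{k\ge1}[a_{2k+1},a_{2k}]$. The boundary of $E$ has box-counting dimension $1/(1+\gamma)=b-1$, so the boundary of $E\times E$ has dimension $b$.

The lengths $a_k-a_{k+1}$ decrease. They are at most $1/(6n)$ for $k\ge k_n$, where $k_n\asymp n^{b-1}$ and hence $a_{k_n}\asymp n^{-(2-b)}$. By the alternating series bound, in each of the $n$ subintervals that lies in $[0,a_{k_n}]$, both $E$ and its complement occupy at least a quarter of the length. This gives the lower bound for step functions.

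The cell rule produces the graphon $1_{E_n\times E_n}$, where $E_n\supset E$ is the union of the subintervals that meet $E$. By the preceding paragraph, $|E_n|-|E|\ge c\,n^{-(2-b)}$. The loss on the graphon is $1+|E|(e^{|E|}-1)$, and the loss on the graph is the same expression with $|E_n|$ in place of $|E|$. Their difference is at least $c_bn^{-(2-b)}$. ∎
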